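# The Price of Confidence in Agnostic Learning via Randomized Sample Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples it takes to raise the success probability of an agnostic learner from $2/3$ to $1-\delta$. We consider the worst case over problems with a loss in $[0,1]$ in which improper predictors are allowed. Suppose that $n=\lceil\varepsilon^{-a}\rceil$ examples give excess risk $\varepsilon$ with probability $2/3$, where $a>2$ is not an integer. For fixed $\delta\le 1/3$ and all sufficiently small $\varepsilon$, we show that $\Theta_a\big(n(\ln\frac1\delta)^{1/\lceil a\rceil}\big)$ examples are sufficient, and in the worst case necessary, to obtain excess risk $2\varepsilon$ with probability $1-\delta$. For integer $a$, the exponent lies between $1/(a+1)$ and $1/a$. The upper bound is attained by a randomized sample compression learner, which is not computationally efficient.

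## 1 Introduction

In the sample compression framework [Littlestone and Warmuth, 1986], a predictor is rebuilt from part of the training set and a message string. Laviolette and Marchand [2007] bounded the average risk of such predictors under a posterior. Shah [2008] used Occam's Hammer [Blanchard and Fleuret, 2007] to bound, with high probability, the risk of the one predictor that is actually drawn. These results certify a predictor once it has been found. They leave open how much more data is needed to find a good predictor almost always, when we can already find one most of the time.

The classical answer is to train on $O(\ln\frac1\delta)$ disjoint samples and validate [Haussler et al., 1991, Shalev-Shwartz et al., 2010]. This multiplies the sample size by $\ln\frac1\delta$. In many settings the true cost is only additive. Examples are binary classification [Talagrand, 1994, Hanneke, 2016], problems with a leave-one-out guarantee [Aden-Ali et al., 2023, Dughmi et al., 2024], and several of the estimation problems studied by Ma et al. [2024]. For a general agnostic learner, the known conversion to a leave-one-out guarantee loses a factor $1/\varepsilon$ [Asilis et al., 2024]. To our knowledge, the classical factor has therefore remained the best general bound for fixed $\delta$.

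We show that the general answer is a fractional power of $\ln\frac1\delta$. Fix $a>2$ and $\delta\le1/3$, and let $\varepsilon$ be sufficiently small. Consider all problems with loss in $[0,1]$ that can be learned, possibly improperly, to excess risk $\varepsilon$ with probability $2/3$ from $n=\lceil\varepsilon^{-a}\rceil$ examples. Let $m^*$ be the least sample size that gives excess risk $2\varepsilon$ with probability $1-\delta$ on every one of them. We prove that

$$c_a\Big(\ln\frac1\delta\Big)^{1/(\lfloor a\rfloor+1)}\le\frac{m^*}{n}\le200\Big(\ln\frac2\delta\Big)^{1/\lceil a\rceil}.$$

The exponents agree whenever $a$ is not an integer. The range $a>2$ is the one in which learning costs much more than validation.

The exponent has the following explanation. A learner may depend on a rare coincidence among $j$ examples. A sample $K$ times larger then misses that coincidence with probability about $e^{-K^j}$. However, a distribution-free learner must also work on finite populations from which the coincidences have been deleted. When $j<a$, such populations can be made to look almost like the original distribution, so the learner cannot have depended on the coincidence. When $j>a$, it can.

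The upper bound borrows the idea of boosters from the theory of sharp thresholds [Friedgut, 1999], an inequality of Keevash et al. [2024], and sequential coupling in the style of Marton [1996]. The lower bound uses secret sharing [Shamir, 1979] and the observation of Goldman et al. [1995] that memorizing a sample gives a small advantage.

Section 2 defines the learner, and Section 3 derives an inequality for rare events. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 concludes.

## 2 Randomized Sample Compressed (SC) Predictors

A *problem* consists of an example space $\mathcal Z$, a predictor space $\mathcal W$, a reference class $\mathcal H\subseteq\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. The risk of $w$ under a distribution $\mathcal D$ is $R(w)=\mathbf E_{z\sim\mathcal D}\,\ell(w,z)$. We assume the usual measurability.

**Definition 1** *An $(n,\varepsilon,\delta)$-learner is a randomized map $A:\mathcal Z^n\to\mathcal W$ such that, for every $\mathcal D$,*
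$$\Pr_{S\sim\mathcal D^n}\Big(R(A(S))>\inf_{h\in\mathcal H}R(h)+\varepsilon\Big)\le\delta .$$

Fix $a>2$ and $\delta\in(0,1/3]$, and put $n=\lceil\varepsilon^{-a}\rceil$. Asymptotic notation refers to $\varepsilon\to0$. It may depend on fixed parameters such as $a$ and $\delta$, but never on the problem, the learner or the distribution.

Let $A$ be an $(n,\varepsilon,1/3)$-learner and let $r=\lceil a\rceil$. Choose $\beta>0$ with $(1+\beta)(r-2)<a-1$, and set
$$L=\ln\tfrac2\delta,\qquad K=10L^{1/r},\qquad J=\lceil e^{\varepsilon^2n/100}\rceil,\qquad s=\varepsilon^{1+\beta},\qquad\lambda=-\ln(1-s).$$
We write $\Gamma_\lambda$ for the Poisson law of mean $\lambda$ conditioned to be positive.

A *description* is a pair $(c,\xi)$, where $c$ gives each training example a multiplicity and $\xi$ is a random seed. The support of $c$ is the compression set. The multiplicities and the seed form the message string. The reconstruction function puts the multiset $c$ in uniformly random order and runs $A$ on its first $n$ elements, taking all its randomness from $\xi$. If the multiset has fewer than $n$ elements, it returns a fixed predictor.

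Under the *prior*, the multiplicities are independent. Each is zero with probability $1-1/(8K)$ and otherwise has law $\Gamma_\lambda$.

Our learner $A^*$ receives $\lceil17Kn\rceil+n$ examples and proceeds as follows.

1. It takes a Poisson$(16Kn)$ number of examples from the first $\lceil17Kn\rceil$ as its training set, truncating if necessary.
2. It draws $J$ independent descriptions from the prior.
3. It returns the reconstructed predictor with the least loss on the last $n$ examples.

The output is thus one draw from a posterior whose density with respect to the prior is at most $J$.

## 3 Global Hypercontractivity for Rare Events

Let $X$ be finite. Let $\mu_\rho$ be the law of a random set $T\subseteq X$ that contains each point independently with probability $\rho\le1/2$. A *$t$-thinning* of a set keeps each of its points independently with probability $t$.

For a function $g$ on subsets of $X$, write $\partial_xg(T)=g(T\cup\{x\})-g(T\setminus\{x\})$ and $\partial_U=\prod_{x\in U}\partial_x$. We have the orthogonal expansion
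$$g=\sum_U\mathbf E[\partial_Ug]\prod_{x\in U}(1_{x\in T}-\rho),$$
in which the term indexed by $U$ has degree $|U|$. With $\hat g(U)=(1-\rho)^{|U|}\mathbf E\,\partial_Ug$, the expansion gives

$$\mathbf E[g\mid U\subseteq T]=\sum_{V\subseteq U}\hat g(V),\qquad\sum_{U\supseteq V}\hat g(U)^2\rho^{|U\setminus V|}\le\mathbf E(\partial_Vg)^2.\tag{1}$$

If $g$ is an indicator, expanding $\partial_Vg$ into its $2^{|V|}$ terms gives

$$\mathbf E(\partial_Vg)^2\le8^{|V|}\max_{V'\subseteq V}\mathbf E[g\mid V'\subseteq T].\tag{2}$$

Now let $S\sim\mu_p$ with $p\le1/2$, and let $T$ be a $t$-thinning of $S$, so that $\rho=tp$. The squared correlation of $1_{x\in S}$ and $1_{x\in T}$ is at most $t$. Hence conditioning a function of one of these sets on the other multiplies the squared norm of its degree-$j$ part by at most $t^j$.

The following is the bounded-degree form of the global hypercontractive inequality.

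**Theorem 2** *[Keevash et al., 2024] For every $d$ there is $C_d$ such that, for all $\rho\le1/2$ and all $g$ of degree at most $d$,*
$$\mathbf E g^4\le C_d\,\mathbf Eg^2\,\max_V\mathbf E(\partial_Vg)^2 .$$

We use it to show that a rare event which cannot be boosted by $r-2$ points survives thinning with probability at most about $t^{r-1}$. Fix $r\ge2$, $t\le1/2$ and $\eta>0$. Take $d\ge r$ and thresholds $\kappa_0=\dots=\kappa_{r-2}<\kappa_{r-1}<\dots<\kappa_d\le1$, all to be chosen below. In this section $C$ denotes constants that depend only on $d$ and $t$.

Let $\mathcal E$ be an event with indicator $g$, and suppose that
$$\mu_\rho(\mathcal E\mid U\subseteq T)\le\kappa:=2^{-r}\kappa_0\qquad\text{whenever }|U|\le r-2.$$
Call $U$ a *core* if it is minimal under inclusion among the sets with $|U|\le d$ and $|\hat g(U)|\ge\kappa_{|U|}$. Inverting the first formula in (1) shows that every core has at least $r-1$ points. If $|V|\le d$ and $V$ contains no core, then (1) and (2) give

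$$\mu_\rho(\mathcal E\mid V\subseteq T)\le C\kappa_{|V|},\qquad\mathbf E(\partial_Vg)^2\le C\kappa_{|V|}.\tag{3}$$

We first bound the probability that $S$ contains distinct cores $U,U'$ with $j=|U|\le|U'|$. By (1), the sum of $p^{|U|}$ over cores of size $j$ is at most $C\mu_\rho(\mathcal E)/\kappa_j^2$. The set $V=U\cap U'$ is a proper subset of $U$, so it contains no core. By (1) and (3), the sum of $p^{|U'\setminus V|}$ over cores $U'\supseteq V$ of size at least $j$ is at most $C\kappa_{j-1}/\kappa_j^2$. Therefore

$$\Pr(S\text{ contains two cores})\le C\mu_\rho(\mathcal E)\max_{r-1\le j\le d}\kappa_{j-1}/\kappa_j^4.\tag{4}$$

Next, let $\mathcal E_0$ be the part of $\mathcal E$ on which $T$ contains no core. For $|V|\le d$ we have $\mu_\rho(\mathcal E_0\mid V\subseteq T)\le C\kappa_d$: this probability is zero if $V$ contains a core, and (3) applies otherwise. Let $g_0$ be the part of $1_{\mathcal E_0}$ of degree at most $d$. Theorem 2 and (2) give $\mathbf Eg_0^4\le C\kappa_d\mathbf Eg_0^2$. Hölder's inequality gives
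$$\mathbf Eg_0^2=\mathbf E[1_{\mathcal E_0}g_0]\le\mu_\rho(\mathcal E)^{3/4}\|g_0\|_4 ,$$
and so $\mathbf Eg_0^2\le C\kappa_d^{1/3}\mu_\rho(\mathcal E)$. Writing $G_0(S)=\Pr(T\in\mathcal E_0\mid S)$, we obtain

$$\mathbf EG_0^2\le(C\kappa_d^{1/3}+t^d)\,\mu_\rho(\mathcal E).\tag{5}$$

Let $G(S)=\Pr(T\in\mathcal E\mid S)$. If $S$ contains at most one core, then $G\le G_0+t^{r-1}$. If in addition $G>2t^{r-1}$, then $G\le2G_0\le2t^{1-r}G_0^2$. We now apply (4) and (5), choosing first $d$ large and then $\kappa_d,\kappa_{d-1},\dots,\kappa_{r-2}$ successively small. This proves:

**Lemma 3** *For all $r\ge2$, $t\le1/2$ and $\eta>0$ there is $\kappa>0$, independent of $X$ and of $p\le1/2$, with the following property. If $\mu_\rho(\mathcal E\mid U\subseteq T)\le\kappa$ for all $|U|\le r-2$, then $G(S)=\Pr(T\in\mathcal E\mid S)$ satisfies*
$$\mathbf E\big[G\,1_{G>2t^{r-1}}\big]\le\eta\,\mu_\rho(\mathcal E).$$

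## 4 A Risk Bound for the Randomized SC Learner

We first work with an arbitrary list of examples $z_1,\dots,z_N$, indexed by $X=\{1,\dots,N\}$, and an arbitrary $h\in\mathcal H$. Here $N$ is as large as we wish in terms of $n$ and $K$. Put
$$t=1/K,\qquad p=16Kn/N,\qquad\rho=tp,\qquad q=2\rho .$$
Write $\Psi_w(x)=\ell(w,z_x)-\ell(h,z_x)$. Call a description *good* if its predictor $w$ satisfies $\frac1N\sum_x\Psi_w(x)\le5\varepsilon/4$.

For $S\subseteq X$, let $\Phi(S)$ be the prior probability of a good description when the training set is $S$. The probability that $J$ draws contain no good description is at most
$$f(S)=\frac1{1+J\Phi(S)}.$$
Our goal is to show that $\mathbf E_{\mu_p}f<\delta/2$ for small $\varepsilon$.

Suppose instead that $\mathbf Ef\ge e^{-L}$, and let $\nu=f\mu_p/\mathbf Ef$. Then

$$\nu\le e^L\mu_p,\qquad\mathrm{KL}(\nu\|\mu_p)\le L,\qquad\mathbf E_\nu\Phi\le e^L/J.\tag{6}$$

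An added point receives multiplicity zero with probability at least $1/2$. Hence $\Phi(S\cup\{x\})\ge\Phi(S)/2$ and $f(S\cup\{x\})\le2f(S)$. Under $\nu$, the probability that $x\in S$, given any information about the other points, is therefore at most $2p$.

### 4.1 The structure of an unlucky sample

We show that, after thinning, the points missing from a sample $S\sim\nu$ are explained by a few sets of size less than $r$.

Let $T^+$ be a $t$-thinning of $S\sim\nu$. Its density with respect to $\mu_\rho$ is $F=\mathbf E[f\mid T]/\mathbf Ef\le e^L$, where the expectations are under the product law. Put $g_x=(\partial_xF)^2\le e^{2L}$. The sum $\sum_x\rho(1-\rho)\mathbf Eg_x$ adds up the squared norms of the parts of $F$, each weighted by its degree. Since $jt^j\le1$,

$$\sum_x\rho\,\mathbf Eg_x\le2\,\mathbf Ef^2/(\mathbf Ef)^2\le2e^L.\tag{7}$$

Take $\kappa$ from Lemma 3 with $\eta=10^{-7}e^{-2L}$, and put $\kappa'=10^{-5}2^{-r}\kappa$. Say that $U$ *explains* $x$ if $x\notin U$, $|U|\le r-2$ and $|\hat g_x(U)|\ge\kappa'$. In that case call $U\cup\{x\}$ a *booster*. Let $\mathcal U$ be the family of boosters. By (1) and (7),
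$$\sum_{U\in\mathcal U}q^{|U|}\le2^r\kappa'^{-2}\sum_x\rho\,\mathbf Eg_x^2=O(1).$$

The family $\mathcal U$ does not depend on an ordering of $X$. Now take any ordering, and define
$$\pi_x=\Pr(x\in T^+\mid T^+_{<x})\le2\rho .$$
Let the variables $u_x$ be independent and uniform on $[0,1]$. Building $T^+$ one point at a time, set

$$T^-=\{x:u_x<\rho/4\},\qquad T^+=\{x:u_x<\pi_x\},\qquad T=\{x:u_x<q\}.\tag{8}$$

Thus $T\sim\mu_q$, the set $T^-$ is a $1/8$-thinning of $T$, and $T^+\subseteq T$.

Let $F_x$ and $F'_x$ be the conditional expectations of $F$ and $\partial_xF$ under $\mu_\rho$, given the coordinates before $x$. Then
$$\pi_x=\rho\big(1+(1-\rho)F'_x/F_x\big).$$
Stopping the likelihood-ratio martingale $(F_x)$ shows that, under the law of $T^+$, it falls below $1/100$ with probability at most $1/100$.

Let $\mathcal E_x$ be the event, depending on the coordinates before $x$, that all of the following hold:

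- $\pi_x<\rho/4$;
- $F_x\ge1/100$;
- no set of earlier points that is present explains $x$.

On $\mathcal E_x$ we have $(F'_x)^2\ge10^{-4}/2$. For a set $U$ of earlier points, Jensen's inequality therefore gives
$$\mu_\rho(\mathcal E_x\mid U\text{ present})\le2\cdot10^4\,\mathbf E[g_x\mid U\text{ present}].$$
Suppose $|U|\le r-2$. If a subset of $U$ explains $x$, the left side is zero. Otherwise (1) bounds the right side by $\kappa$. Since $\mathcal E_x$ does not depend on the later coordinates, Lemma 3 applies to it. Taking $U=\emptyset$ and using (7) also gives $\sum_x\rho\,\mu_\rho(\mathcal E_x)\le4\cdot10^4e^L$.

Let $\mathcal B_x$ be the event that $\nu(x\in S\mid S_{<x})\le p/2$. We have $\mathrm{kl}(b\|b')\ge(b-b')^2/(2\max(b,b'))$. The chain rule and (6) thus give
$$\sum_xp\,\nu(\mathcal B_x)\le8L .$$
The ratio $\pi_x/\rho$ is the conditional mean of $\nu(x\in S\mid S_{<x})/p$ given $T^+_{<x}$. By Markov's inequality, $\mathcal B_x$ has conditional probability at least $1/2$ whenever $\pi_x<\rho/4$. With $G_x(S)=\Pr(T^+\in\mathcal E_x\mid S)$, Lemma 3 and (6) yield
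$$\Pr(T^+\in\mathcal E_x)\le2\,\mathbf E_\nu[1_{\mathcal B_x}G_x]\le4t^{r-1}\nu(\mathcal B_x)+2e^L\eta\,\mu_\rho(\mathcal E_x).$$

A point of $T^-\setminus T^+$ must have $\pi_x<\rho/4$. The probability that some such point is not explained by earlier points of $T^+$ is therefore at most
$$\frac1{100}+\sum_x\frac\rho4\Pr(T^+\in\mathcal E_x)\le\frac1{100}+\frac{8L}{K^r}+2\cdot10^4e^{2L}\eta\le0.03 .$$
This is the step that determines the exponent in $K$. We have shown:

**Lemma 4** *There is a family $\mathcal U$ of nonempty sets of size at most $r-1$, with $\sum_{U\in\mathcal U}q^{|U|}=O(1)$, that has the following property. For every ordering of $X$, with probability at least $0.97$ under (8), every point of $T^-\setminus T^+$ is the last point of a member of $\mathcal U$ contained in $T$.*

### 4.2 Running the base learner away from the boosters

We now construct a random distribution whose samples avoid the last points of boosters. It will have three properties:

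- its samples are close to a draw from the prior;
- $A$ must succeed on it, because $A$ is distribution-free;
- success on it implies success on the whole list.

Put $\Delta=s^{-(r-2)}$. By the choice of $\beta$, we have $\Delta\le\varepsilon^{1+\beta'}n$ for some fixed $\beta'>0$.

**Degrees.** Start with the family $\mathcal V$ of boosters of size at least two, and define
$$\mathrm{cod}(V)=\sum_{U\in\mathcal V,\ U\supsetneq V}(q/s)^{|U\setminus V|}.$$
For $j=r-2,\dots,2$ in turn, add to $\mathcal V$ every $j$-set with $\mathrm{cod}(V)>1$. Each round multiplies $\sum_{U\in\mathcal V}(q/s)^{|U|}$ by at most $1+2^r$. At the end, every set outside $\mathcal V$ with at least two points has $\mathrm{cod}(V)\le1$. With $\deg(x)=\mathrm{cod}(\{x\})$, we have

$$\sum_{U\in\mathcal V}(q/s)^{|U|}=O(\Delta/s),\qquad\sum_xq\deg(x)=O(\Delta).\tag{9}$$

Order $X$ by non-increasing degree. The *body* of $U\in\mathcal V$ is $U$ without its last point. Call $U$ *light* if its body contains no member of $\mathcal V$. The body of any other member contains a light member, namely any minimal member inside it.

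Call $x$ *banned* if $\{x\}\in\mathcal U$ or $s\deg(x)>1/4$, and then put $s_x=1$. For every other point put
$$s_x=s\max(1,2\deg(x))\le\tfrac12,\qquad\lambda_x=-\ln(1-s_x)\le2s_x .$$

**The population.** Let $Y'$ be independent of $T$ and contain each $x$ independently with probability $(q/s_x-q)/(1-q)$. Put $Y=T\cup Y'$. Then $\Pr(x\in Y)=q/s_x$. Given $Y$, its points belong to $T$ independently with probabilities $s_x$.

For unbanned $x$, draw $c^0_x\sim\Gamma_{\lambda_x}$ if $x\in T$, and put $c^0_x=0$ otherwise. Given $Y$, the counts $c_x^0$ of its unbanned points are independent Poisson$(\lambda_x)$ variables.

We *kill* points in two stages.

1. Kill the last point of every light member of $\mathcal V$ whose body lies in $Y$.
2. Kill the last point of every member of $\mathcal V$ whose body lies in $Y$ and contains a point of $T$ killed in the first stage.

The last point of every booster contained in $T$ is then killed or banned.

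Say that $x$ is *hit* if it is the last point of a light member whose body lies in $Y'$. Let $\zeta_x$ be the probability of this event. If $x$ is unbanned, every earlier point $y$ has $s_y\ge s_x$. A union bound gives

$$\zeta_x\le\Pr(x\text{ is killed})\le\deg(x)\,s/s_x\le\min(\deg(x),1/2).\tag{10}$$

Each point receives two further independent coins. The first succeeds with probability $1/8$ and defines the thinning $T^-$ of $T$. The second, used for unbanned points, succeeds with probability $1/(2(1-\zeta_x))$. Call $x$ *active* if it lies in $Y$, it is neither banned nor killed, and both its coins succeed. Set
$$v_x=\lambda_x1_{x\text{ active}},\qquad c_x=c_x^01_{x\text{ active}},$$
with both equal to zero at banned points.

The vector $v$ is determined by $Y$, the coins, and the intersection of $T$ with the set killed in the first stage. Given these, the $c_x$ are independent Poisson$(v_x)$ variables. Let $\xi$ be an independent seed and let $w$ be reconstructed from $(c,\xi)$. If $\sum_xc_x\ge n$, then $A$ is run on $n$ independent examples from the distribution proportional to $v$.

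**The counts are close to a draw from the prior.** Let $\tilde c$ be supported on $T^-$, with independent entries that are zero with probability $1/2$ and otherwise have law $\Gamma_\lambda$. Given $(T,T^-)$, we couple $c$ with $\tilde c$ so that they differ in $O(s\Delta)$ coordinates on average. There are four sources of difference.

*(i) Banned points.* Their expected number in $T$ is at most $O(1)+4s\sum_xq\deg(x)=O(s\Delta)$.

*(ii) Multiplicities.* If $x$ is unbanned and $s_x>s$, then $\Gamma_{\lambda_x}$ and $\Gamma_\lambda$ both give the value $1$ probability at least $1-\lambda_x/2$. Their total variation distance is thus at most $2s\deg(x)$. The expected number of resulting differences is $O(s\Delta)$.

*(iii) Points of $T$ that are killed but not hit.* Each such point lies in a member of $\mathcal V$ that is contained in $Y$ and has at least two points in $T$. Their expected number is at most $r\sum_{U\in\mathcal V}q^2(q/s)^{|U|-2}=O(s\Delta)$.

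*(iv) Dependence between the hits.* Fix $T$ and go through its unbanned points in order. For each, reveal the first of its light bodies, in a fixed enumeration, that lies in $Y'$, or reveal that there is none. Let $\mathcal F_x$ be the history before $x$, and let $E$ be the union of the bodies revealed so far.

Given $\mathcal F_x$, the set $Y'$ contains $E$ and is otherwise conditioned on a decreasing event. Let $Y''$ be an independent copy of $Y'$. By the inequality of Harris [1960],
$$\Pr(x\text{ hit}\mid\mathcal F_x)\le\zeta_x+\Pr(\text{a light body of }x\text{ lies in }E\cup Y''\text{ and meets }E\mid\mathcal F_x).$$
The left side has mean $\zeta_x$. Its mean absolute deviation is therefore at most twice the mean of the last term.

We can thus couple the hits, one at a time, with independent Bernoulli$(\zeta_x)$ variables. The expected number of disagreements is at most twice the expected number of ordered pairs $(U,U')$ of light members whose last points are distinct and lie in $T$, and whose bodies intersect and lie in $Y'\cup Y''$. Writing $V$ for the intersection of the bodies, this expected number of pairs is at most
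$$4^r\sum_{U\text{ light}}q\prod_{y\in\mathrm{body}(U)}\Pr(y\in Y')\sum_{\emptyset\ne V\subseteq\mathrm{body}(U)}s\,\mathrm{cod}(V).$$
If $|V|\ge2$, then $\mathrm{cod}(V)\le1$ because $U$ is light. If $V=\{y\}$, then $\Pr(y\in Y')\deg(y)\le q/s$; here we use that banned points never lie in $Y'$. The display is therefore at most $8^rs^2\sum_{U\in\mathcal V}(q/s)^{|U|}=O(s\Delta)$.

Once the hits are independent, the events "not hit, and the second coin succeeds" are independent with probability $1/2$. This completes the coupling. Put $k=\lfloor\varepsilon^2n/\ln^3n\rfloor$. Since $s\Delta=o(k)$, the vectors $c$ and $\tilde c$ differ in at most $k$ coordinates with probability $1-o(1)$. The Poisson tail also gives $\max_xc_x\le\ln n$ with probability $1-o(1)$.

**The predictor is good.** Call $x$ *ordinary* if $x\notin T$, $x$ is unbanned and $\deg(x)\le1/2$. Let $v'_x=\lambda$ if $x$ is ordinary, lies in $Y'$ and has two successful coins. Let $v'_x=0$ otherwise.

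The vectors $v$ and $v'$ differ only on $T$, at killed points, and at points of degree above $1/2$. For unbanned $x$ we have $\lambda_x\Pr(x\in Y)\le2q$, and whether $x$ is killed depends only on earlier points. By (9) and (10),
$$\mathbf E\|v-v'\|_1=O(sn+\Delta)=o(\varepsilon n).$$
For ordinary $x$ we have $\mathbf E[v'_x\mid T]=\frac q{16}\big(1+O(s+\deg(x))\big)$. The sum of $q$ over the other points has expectation $O(\Delta)$ when $N$ is large. Hence
$$\mathbf E\sum_x\big|\mathbf E[v'_x\mid T]-q/16\big|=o(\varepsilon n).$$

Now condition on $T$, on $c^0$, on the coins of the points of $T$, and on $\xi$. The variables $v'_x$ are then independent, and $w$ is determined by the set of killed unbanned points of $T$. By (9) and (10), with probability $1-o(1)$ we have $|T|\le33n$ and this set has at most $\varepsilon n/\ln n$ points. That leaves at most $e^{2\varepsilon n}$ possible predictors.

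For each of them, $\sum_x(v'_x-\mathbf E[v'_x\mid T])\Psi_w(x)$ is a sum of independent centered terms bounded by $\lambda$, with total variance $O(sn)$. Bernstein's inequality and a union bound show that all these sums are $O(n\sqrt{\varepsilon s})=o(\varepsilon n)$ with probability $1-o(1)$. The same holds with $1$ in place of $\Psi_w$. As $qN/16=2n$, with probability $1-o(1)$,
$$\sum_xv_x=2n+o(\varepsilon n),\qquad\sum_xv_x\Psi_w(x)=\frac{2n}N\sum_x\Psi_w(x)+o(\varepsilon n).$$

In particular $\sum_xc_x\ge n$ with probability $1-o(1)$. The guarantee of $A$ then gives $\sum_xv_x\Psi_w(x)\le\varepsilon\sum_xv_x$ with probability at least $2/3-o(1)$. We conclude:

**Lemma 5** *There are an ordering of $X$ and a joint law of $(T,T^-,c,\tilde c,\xi)$ with the following properties. The pair $(T,T^-)$ is distributed as in (8). Given this pair, $\tilde c$ has the law described above. The seed $\xi$ is independent of $(T,T^-,\tilde c)$. With probability at least $2/3-o(1)$:*

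- *the description $(c,\xi)$ is good;*
- *$c$ is supported on $T^-$ and vanishes at the last point of every booster contained in $T$;*
- *$\max_xc_x\le\ln n$, and $c$ differs from $\tilde c$ in at most $k$ coordinates.*

### 4.3 A point-wise bound for the output of $A^*$

Use the ordering of Lemma 5 in Lemma 4. Join the two constructions so that they are conditionally independent given $(T,T^-)$, and let $\hat c$ be the restriction of $\tilde c$ to $T^+$.

Let $\mathcal A$ be the event that $|T^+|\le33n$ and that some vector $c'$ supported on $T^+$ satisfies the following: $(c',\xi)$ is good, $\max_x c'_x\le\ln n$, and $c'$ differs from $\hat c$ in at most $k$ coordinates. This event depends only on $(T^+,\hat c,\xi)$. By the two lemmas, its probability is at least $1/2$ for small $\varepsilon$.

Let $\mathbb P$ be the law of this triple. Let $\mathbb Q$ be the law under which $T^+$ and $\xi$ are distributed as before, but the entries of $\hat c$ on $T^+$ are independent, zero with probability $7/8$ and of law $\Gamma_\lambda$ otherwise. Under $\mathbb Q$, the pair $(\hat c,\xi)$ is a draw from the prior on a training set $S\sim\nu$. Thus
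$$\mathbb Q\big((\hat c,\xi)\text{ is good}\big)=\mathbf E_\nu\Phi .$$

Under $\mathbb P$ and given $T^+$, the entries of $\hat c$ are also independent. Entry $x\in T^+$ is nonzero with probability $\frac12\min(1,\rho/(4\pi_x))$, which is within $\frac12|1-\pi_x/\rho|$ of $1/8$. Using $\pi_x\le2\rho$, the chain rule and data processing, we get
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le3\,\mathbf E\sum_x\pi_x\Big(1-\frac{\pi_x}\rho\Big)^2\le24\,\mathbf E\sum_x\mathrm{kl}(\pi_x\|\rho)\le24L .$$
Applying data processing to the event $\mathcal A$ gives $\mathbb Q(\mathcal A)\ge e^{-48L}/4$.

Under $\mathbb Q$, each entry on $T^+$ takes any given integer value in $[0,\ln n]$ with probability at least $e^{-O(\ln^2n)}$. There are at most $(33n+1)^k$ choices for the coordinates in which $\hat c$ differs from $c'$. Summing over these choices and over $c'$ gives
$$\mathbb Q(\mathcal A)\le e^{O(k\ln^2n)}\,\mathbf E_\nu\Phi=e^{o(\varepsilon^2n)}\,\mathbf E_\nu\Phi .$$
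This contradicts the last inequality of (6) for small $\varepsilon$. Hence $\mathbf E_{\mu_p}f<\delta/2$.

It remains to return to a distribution $\mathcal D$. Choose $h\in\mathcal H$ with risk within $\varepsilon/8$ of the infimum. Draw $z_1,\dots,z_N$ independently from $\mathcal D$, and draw $S\sim\mu_p$.

As $N\to\infty$, the training set converges in total variation to a Poisson$(16Kn)$ sample. The $J$ reconstructed predictors are independent of the examples outside $S$. So their average losses on the list, and that of $h$, converge in probability to their risks. With probability at least $1-\delta/2$, one of them therefore has excess risk at most $3\varepsilon/2$.

The truncation in $A^*$ occurs with probability $o(1)$. By Hoeffding's inequality, the last $n$ examples estimate all $J$ risks to within $\varepsilon/4$, except with probability $2Je^{-\varepsilon^2n/8}=o(1)$. Hence we have proved:

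**Theorem 6** *For every $a>2$ and $\delta\in(0,1/3]$ there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon<\varepsilon_0$, with $n=\lceil\varepsilon^{-a}\rceil$. If $A$ is an $(n,\varepsilon,1/3)$-learner for a problem with loss in $[0,1]$, then $A^*$ is an $(m,2\varepsilon,\delta)$-learner for that problem, where*
$$m\le200\,n\Big(\ln\frac2\delta\Big)^{1/\lceil a\rceil}.$$

## 5 A Matching Lower Bound

We construct a problem whose solution is revealed by a coincidence among $r$ examples, where now $r=\lfloor a\rfloor+1$. Every distribution that prevents such coincidences will be easy for some other reason.

Fix $C\ge1$ and choose $\alpha>0$ with $\alpha(r-1)<r-a$. Put
$$\Lambda=3\big(64r(1+\ln10r)\big)^r,\qquad K=\frac12\Big(\frac{\ln(1/\delta)}{2\Lambda}\Big)^{1/r},$$
$$B=\lceil n\varepsilon^{\alpha-1}\rceil,\qquad\gamma=n/B,\qquad B_0=\lceil\Lambda\gamma^{-r}\rceil,\qquad\varphi=B_0/B .$$
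Then $\gamma\sim\varepsilon^{1-\alpha}$ and $\varphi\sim\Lambda\varepsilon^{a-(1-\alpha)(r-1)}$. Both tend to zero, and both are much larger than $\varepsilon$.

Let $d=\lceil C_1\varepsilon^2n\rceil$, where the constant $C_1$ is chosen below. Put
$$e_0=9\sqrt{d/n}=\Theta(\varepsilon),\qquad\sigma=\big\lfloor\varphi\gamma n/(40000r^2)\big\rfloor .$$
For small $\varepsilon$ we have $\sigma\ge d+1$ and $\sigma\ge36\varphi e_0n$.

We call the elements of $[B]$ *buckets*. To each $\theta\in\{\pm1\}^d$ we assign a set $M_\theta$ of $B_0$ *marked* buckets, in such a way that

$$\#\{\theta:|G\cap M_\theta|\ge\sigma\}\le B\qquad\text{for all }G\subseteq[B]\text{ with }|G|\le3e_0n.\tag{11}$$

Independent uniform choices achieve this. For fixed $G$ and $\theta$, the probability that $|G\cap M_\theta|\ge\sigma$ is at most $(e\varphi|G|/\sigma)^\sigma\le4^{-\sigma}$. So (11) fails with probability at most $2^B(2^d4^{-\sigma})^{B+1}<1$.

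Let $\mathbb F$ be a sufficiently large finite field, and identify the vectors $\theta$ with distinct elements of $\mathbb F$. An example is a tuple
$$(i,y,b,u,v)\in[d]\times\{\pm1\}\times[B]\times(\mathbb F\setminus\{0\})\times\mathbb F .$$
We call $(b,u,v)$ its *share*.

The reference class contains a predictor $h_{\theta,\psi}$ for each $\theta$ and each family $(\psi_b)_{b\in M_\theta}$ of polynomials of degree less than $r$ with $\psi_b(0)=\theta$. Its loss is given by
$$4\ell=1_{y\ne\theta_i}+\varphi+1+1_{b\in M_\theta,\ v\ne\psi_b(u)} .$$
The space $\mathcal W$ contains in addition the predictors $w_{\theta,\chi,V}$, with loss
$$4\ell=1_{y\ne\theta_i}+\chi(b)+1_{(b,u,v)\notin V}.$$
Here $V$ is a set of at most $n$ shares, and $\chi$ is either the constant $\varphi$ or the indicator of some $M_{\theta'}$. The loss of $w_\theta:=w_{\theta,\varphi,\emptyset}$ is nowhere larger than that of $h_{\theta,\psi}$.

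**The problem has an $(n,\varepsilon,1/3)$-learner.** Take a Poisson$(n/4)$ sample from the first half of the examples, which is possible with probability $1-o(1)$. Let $V$ be the set of shares seen. Let $G$ be the set of buckets in which some share was seen at least twice. Form the following candidates:

1. $w_{\hat\theta,\hat\chi,V}$, where $\hat\theta$ and $\hat\chi$ minimize the empirical loss;
2. $w_\theta$ for every $\theta$ obtained by interpolating $r$ observed shares from one bucket;
3. if $|G|\le3e_0n$, the predictor $w_\theta$ for every $\theta$ with $|G\cap M_\theta|\ge\sigma$.

By (11), there are at most $1+n^r+B$ candidates. Since $\ln n=o(\varepsilon^2n)$, the second half of the examples selects the best of them to within $o(\varepsilon)$, with probability $1-o(1)$.

Let $h=h_{\theta,\psi}$ be optimal for $\mathcal D$. It suffices to show that, with probability at least $0.9-o(1)$, some candidate has risk at most $R(h)$. Call a share in a marked bucket *valid* if $v=\psi_b(u)$, and let $\iota$ be the mass of the invalid shares in marked buckets. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
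$$4\big(R(w_{\hat\theta,\hat\chi,V})-R(h)\big)\le e_0-\iota-(\varphi-\mathcal D(M_\theta))_+-\mathcal D(V).$$
The variable $\mathcal D(V)$ has variance $O(1/n)$ and mean
$$\bar v=\sum_\tau\mathcal D(\tau)(1-e^{-n\mathcal D(\tau)/4}),$$
where $\tau$ ranges over shares. The first candidate therefore suffices if $\iota\ge\varphi/4$, or $\mathcal D(M_\theta)\le\varphi/2$, or $\bar v\ge2e_0$.

We may thus assume that $\bar v<2e_0$ and that valid shares have total mass at least $\varphi/4$. For a marked bucket $b$, let $m_b$ be its valid mass and $a_b$ the largest mass of one of its valid shares. Call $b$ *spread* if $a_b\le m_b/(2r)$.

Suppose first that the spread buckets have valid mass at least $\varphi/8$. Each of them contains $r$ disjoint groups of valid shares, each of mass at least $m_b/(2r)$. If all the groups of one bucket are seen, then $w_\theta$ is a candidate. For bucket $b$ this has probability at least $(1-e^{-x_b})^r$, where $x_b=nm_b/(8r)$, and different buckets are independent.

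If some $x_b\ge\ln10r$, that probability is already at least $0.9$. Otherwise we use $\sum_bx_b\ge\gamma B_0/(64r)$, the inequality $1-e^{-x}\ge x/(1+x)$ and convexity to get
$$\sum_b(1-e^{-x_b})^r\ge B_0\Big(\frac\gamma{64r(1+\ln10r)}\Big)^r\ge3 .$$
So $w_\theta$ is a candidate with probability at least $1-e^{-3}>0.9$.

In the remaining case $\sum_ba_b\ge\varphi/(16r)$. Shares of mass at least $1/n$ have total mass $O(\bar v)=o(\varphi)$. The marked buckets with $a_b<1/n$ therefore satisfy $\sum_ba_b\ge\varphi/(20r)$. Each of them belongs to $G$, independently, with probability at least $(na_b)^2/50$. By Cauchy–Schwarz these probabilities sum to at least $2\sigma$. Hence $|G\cap M_\theta|\ge\sigma$ with probability $1-o(1)$. Also $\mathbf E|G|\le n\bar v/8\le e_0n/4$, so $|G|\le3e_0n$ with probability at least $11/12$. Again $w_\theta$ is a candidate with probability at least $0.9$.

**High confidence needs more than $Kn$ examples.** Choose $\theta$ uniformly, and then $\psi$ uniformly. Under $\mathcal D_{\theta,\psi}$, the coordinates $i,b,u$ are independent and uniform, and $y=\theta_i$ with probability $1/2+10C\varepsilon$. The coordinate $v$ equals $\psi_b(u)$ in marked buckets and is uniform elsewhere.

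Every $\chi$ has mean $\varphi$, and every admissible $V$ has mass $o(\varepsilon)$ when $\mathbb F$ is large. Thus any predictor whose vector $\hat\theta$ differs from $\theta$ in at least $d/4$ coordinates has excess risk at least $(5C\varepsilon-o(\varepsilon))/4>C\varepsilon$.

Draw $m=\lfloor Kn\rfloor$ examples. Comparing with a Poisson$(2m)$ sample, the probability that no marked bucket receives $r$ examples is at least
$$\big(1-(2m/B)^r\big)^{B_0}-o(1)=e^{-\Lambda(2K)^r}-o(1)=\sqrt\delta-o(1).$$
When $\mathbb F$ is large, no pair $(b,u)$ is repeated, with probability $1-o(1)$. Given $\theta$, any $r-1$ values of $\psi_b$ at distinct nonzero points are independent and uniform. We can therefore couple the sample with a *null* sample, in which every $v$ is independent and uniform, so that the two coincide with probability at least $\sqrt\delta-o(1)$.

The null sample has mutual information at most $4m(10C\varepsilon)^2$ with $\theta$. A fixed vector is within Hamming distance $d/4$ of $\theta$ with probability at most $e^{-d/8}$. By Fano's inequality, any learner given the null sample comes within distance $d/4$ of $\theta$ with probability at most $3200C^2K/C_1+o(1)$. Choose $C_1$ so that this is less than $(\sqrt\delta-\delta)/2$.

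On the true sample, the learner then has excess risk above $C\varepsilon$ with probability greater than $\delta$. By averaging, this holds for some fixed $(\theta,\psi)$. We have proved:

**Theorem 7** *For every $a>2$ there is $c_a>0$ with the following property. For all $\delta\in(0,1/3]$ and $C\ge1$, and all sufficiently small $\varepsilon$, some finite problem with loss in $[0,1]$ has an improper $(n,\varepsilon,1/3)$-learner with $n=\lceil\varepsilon^{-a}\rceil$, but has no $(m,C\varepsilon,\delta)$-learner with*
$$m\le c_a\,n\Big(\ln\frac1\delta\Big)^{1/(\lfloor a\rfloor+1)}.$$

Theorems 6 and 7 together give:

**Corollary 8** *Fix a non-integer $a>2$, $\delta\in(0,1/3]$ and $C\ge2$, and let $n=\lceil\varepsilon^{-a}\rceil$. For all sufficiently small $\varepsilon$, the least $m$ such that every problem with an $(n,\varepsilon,1/3)$-learner has an $(m,C\varepsilon,\delta)$-learner is*
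$$\Theta\Big(n\big(\ln\tfrac1\delta\big)^{1/\lceil a\rceil}\Big),$$
*with constants that depend only on $a$.*

Theorem 7 also rules out every general bound of the form $m=O(n)+\mathrm{poly}(1/\varepsilon,1/\delta)$. To see this, take $a$ larger than the degree of the polynomial, then $\delta$ small, and then $\varepsilon$ small.

## 6 Conclusion

For agnostic problems with bounded loss and sample size $\varepsilon^{-a}$, $a>2$, we have bounded the worst-case cost of a high-probability guarantee for the specific predictor returned, with $\delta$ fixed and $\varepsilon\to0$. For non-integer $a$ the cost is a factor of order $(\ln\frac1\delta)^{1/\lceil a\rceil}$. Drawing one compression set and message string from a posterior attains this factor, and no learner does better on all problems.

The result has limitations. The threshold $\varepsilon_0$ given by our proof is extremely small, and we make no claim when $\delta$ tends to zero quickly with $\varepsilon$. The learner $A^*$ makes exponentially many calls to $A$. For integer $a$, the exponent is only located between $1/(a+1)$ and $1/a$. Finally, the lower bound uses improper prediction and a general bounded loss. It does not apply to binary classification, where confidence costs only an additive term.
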